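# A Harnack inequality and linear convergence for maximal monotone mappings with $J^{-1}A$ accretive in $L_q[0,1]$, $q\ne2$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E=L_q[0,1]$, $1<q<\infty$, $q\neq2$, with normalized duality mapping $J$. Let $A:E\to E^*$ be a nonconstant maximal monotone mapping such that $J^{-1}A$ is accretive. We prove that $A$ has a zero and that $\|Ax\|$ satisfies a Harnack inequality outside $A^{-1}(0)$, with constants depending only on $q$. Consequently, given a bound on the initial distance to $A^{-1}(0)$, a normalized and restarted form of the Mann-type algorithm of Camara, Sene and Djitte converges linearly to a zero, with a ratio depending only on $q$. A lower bound for all deterministic methods that evaluate $A$ shows that the optimal number of evaluations for accuracy $\varepsilon$ is of order $\log(1/\varepsilon)$. If $q=2$, or if either monotonicity or accretivity is omitted, no such method has a uniform rate of convergence.

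2020 *Mathematics Subject Classification.* 47H05, 47H06, 47J25, 46B08, 65Y20.

*Key words and phrases.* Maximal monotone mapping, accretive mapping, Harnack inequality, linear convergence, oracle complexity.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space, with normalized duality mapping $J:E\to E^*$. A mapping $A:E\to E^*$ is *monotone* if
$$\langle x-y,Ax-Ay\rangle\ge0\quad\text{for all }x,y\in E.$$
It is *maximal monotone* if its graph has no proper monotone extension in $E\times E^*$. A mapping $B:E\to E$ is *accretive* if
$$\langle Bx-By,J(x-y)\rangle\ge0\quad\text{for all }x,y\in E.$$

In Hilbert space the two notions agree, and zeros can be approximated by the regularized iteration of Bruck [6]. In Banach spaces they have led to separate families of algorithms; see Chidume and Djitte [10] for accretive mappings and Chidume, Bello and Usman [9] for strongly monotone Lipschitz mappings. The following recent theorem imposes both conditions at once.

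**Theorem CSD** (Camara, Sene and Djitte [7, Theorem 3.2]). *Let $E$ be $s$-uniformly smooth and $p$-uniformly convex. Let $A:E\to E^*$ be a bounded maximal monotone mapping which has a zero and for which $J^{-1}A$ is accretive. Let $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ be decreasing, with*
$$\theta_n\to0,\quad\sum\lambda_n\theta_n=\infty,\quad\lambda_n^{s-1}=o(\theta_n),\quad\sum\lambda_n^s<\infty,\quad\frac{\theta_{n-1}}{\theta_n}-1=o(\lambda_n\theta_n).$$
*Given $x_1\in E$, if $\sup_n\lambda_n^{s-1}/\theta_n$ is small enough, then the sequence*
$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n)\tag{1.1}$$
*converges strongly to a zero of $A$.*

No rate is given in [7], and the Hilbert space case suggests that none should be expected. There the distance to the solution set cannot be reduced at a rate independent of the mapping (see [18, 23] and Proposition 4.1). Rates are usually obtained by assuming strong monotonicity, a contraction property or an error bound; see, e.g., [3, 4, 12].

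**Remark 1.1.** The iteration (1.1) fails to converge linearly even for $Ax=J(x-e)$, $e\neq0$. In this case $\lambda_n\theta_nx_n=(1-\lambda_n)(x_n-e)-(x_{n+1}-e)$, so $\sum\lambda_n\theta_n=\infty$ forces $\sum\|x_n-e\|=\infty$.

In this paper we determine how far the conclusion of Theorem CSD can be improved in $L_q[0,1]$ with no further assumption on $A$. Let $\mathcal M_q$ be the class of all maximal monotone mappings $A:L_q[0,1]\to L_q[0,1]^*$ for which $J^{-1}A$ is accretive. As in [7], these mappings are single-valued and everywhere defined. For $q\ne2$ we prove that every nonconstant $A\in\mathcal M_q$ has a zero and satisfies
$$\|Av\|\le C\left(1+\frac{\|v-u\|}{\operatorname{dist}(u,A^{-1}(0))}\right)^{\beta}\|Au\|\qquad(u\notin A^{-1}(0),\ v\in L_q[0,1]),\tag{1.2}$$
where $C$ and $\beta$ depend only on $q$ (Theorem 3.1). Thus the two hypotheses together force a scale-invariant error bound. For comparison, Kovalev [15] obtained distortion estimates for monotone mappings in Hilbert space by assuming an angle condition.

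By a *deterministic method* we mean a rule producing points $w_1,w_2,\dots$, where $w_n$ is an arbitrary function of $Aw_1,\dots,Aw_{n-1}$. Put
$$\mathcal E_n(q)=\inf_{\text{methods}}\ \sup\big\{\operatorname{dist}(w_n,A^{-1}(0)):A\in\mathcal M_q\text{ has a zero of norm at most }1\big\}.$$
We show that for $q\ne2$ there are $0<a_q\le b_q<1$ such that
$$\tfrac12a_q^{\,n}\le\mathcal E_n(q)\le18\,b_q^{\,n},\qquad\text{whereas}\qquad\mathcal E_n(2)\ge\tfrac12\qquad(n\ge1).\tag{1.3}$$
The upper bound is achieved by a normalized and restarted form of (1.1). To our knowledge, no rate uniform over this class was known. The constant $C$ in (1.2) comes from an ultrapower argument, so $b_q$ is not explicit, and we do not determine the best ratio.

Section 3 contains the proofs of (1.2) and of the upper bound. Section 4 contains the examples that give the lower bounds.

## 2. Preliminaries

From now on $E$ is the real space $L_q[0,1]$, with $1<q<\infty$ and, unless stated otherwise, $q\ne2$. We write $r'=r/(r-1)$, $\varphi_r(t)=|t|^{r-1}\operatorname{sgn}t$ and $\varphi=\varphi_q$. Then $Jx=\|x\|^{2-q}\varphi(x)$ for $x\neq0$, and $J$ is uniformly continuous on bounded sets.

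For $r>2$, the normalized duality mapping of $L_r$ is Fréchet differentiable at each unit vector $e$. Its derivative is the symmetric operator $H_e:L_r\to L_{r'}$ given by
$$H_eh=(r-1)|e|^{r-2}h+(2-r)\Big(\int h\,\varphi_r(e)\Big)\varphi_r(e).\tag{2.1}$$

The class $\mathcal M_q$ is invariant under $A\mapsto cA(u+R\,\cdot)$ for $c,R>0$ and $u\in E$. Let $A\in\mathcal M_q$ and $B=J^{-1}A$, so that $\|Bx\|=\|Ax\|$. The graph of $A$ is closed, and $A^{-1}(0)$ is closed and convex. By the Browder–Rockafellar surjectivity theorem [22], the equation $J(x-z)+tAx=0$ has a solution for all $z\in E$ and $t>0$. This equation is equivalent to $x+tBx=z$. Hence the resolvent $(I+tB)^{-1}$ is defined on all of $E$, and by accretivity it is nonexpansive.

We use the following known results.

**Lemma 2.1** (see [8, 24]). *(i) Let $s=\min\{q,2\}$ and $J_sx=\|x\|^{s-2}Jx$, with $J_s0=0$. There is $d_s>0$, depending only on $q$, such that*
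$$\|x+y\|^s\le\|x\|^s+s\langle y,J_sx\rangle+d_s\|y\|^s\qquad(x,y\in E).$$
*(ii) In $L_r$, $1<r\le2$, one has $\langle x-y,Jx-Jy\rangle\ge(r-1)\|x-y\|^2$.*

**Lemma 2.2** (Ando [2]; see [20, Theorems 4.3 and 5.1]). *Let $T$ be a linear operator on $L_r[0,1]$, $1<r<\infty$, $r\ne2$, with $\|I-T\|\le1$. Then there are a function $v\in L_r$ and a sub-$\sigma$-algebra $\Sigma$ such that*
$$\ker T=\{fv\in L_r:f\text{ is }\Sigma\text{-measurable}\},\qquad\ker T^*=\varphi_r(\ker T).$$

Indeed, by the mean ergodic theorem $\ker T$ is the range of a contractive projection, and Ando's theorem describes such ranges. If $Tx=0$, then $(I-T)^*Jx=Jx$ by smoothness. The same argument applies to $T^*$, which gives the second identity.

**Lemma 2.3** (Aronszajn, Christensen, Mankiewicz, Phelps; see [5, Chapter 6]). *A Lipschitz mapping from a separable Banach space into a reflexive space is Gâteaux differentiable outside a Gauss null set, that is, a Borel set which is null for every nondegenerate Gaussian measure.*

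A Lipschitz function on an open ball whose Gâteaux derivative vanishes outside a Gauss null set is constant. Indeed, by Fubini's theorem, every segment has arbitrarily small translates that meet the exceptional set in a set of length zero.

**Lemma 2.4** (see [14, 16]). *An ultrapower $E_{\mathcal U}$ of $E$ is lattice isometric to a space $L_q(\mu)$. Every nonzero separable closed sublattice of it without atoms is lattice isometric to $E$.*

Since $E_{\mathcal U}$ is smooth, its duality mapping satisfies
$$\langle[h_n],J[x_n]\rangle=\lim_{\mathcal U}\langle h_n,Jx_n\rangle.\tag{2.2}$$

## 3. Main results

We start with an auxiliary doubling estimate, which uses accretivity alone. It is a nonlinear counterpart of the theorem of de Figueiredo and Karlovitz [11] that no hyperplane of $E$ is the range of a contractive projection. For $B:E\to E$ put
$$\omega(u,r)=\sup\{\|Bv\|:\|v-u\|\le r\}\in[0,\infty].$$

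**Lemma 3.1.** *There are $D\ge1$ and $\beta>0$, depending only on $q$, such that every accretive $B:E\to E$ satisfies*
$$\omega(u,R)\le D(R/r)^\beta\,\omega(u,r)\qquad(u\in E,\ 0<r\le R).$$

*Proof.* Choose $p_1,p_2>0$ with $p_1+p_2=1$ and $2^{q-1}p_1=p_2$. Since $q\ne2$, we have $2p_1-p_2\ne0$. Hence a small multiple $(\xi_1,\xi_2)$ of $(2,-1)$, of suitable sign, satisfies
$$|\xi_i|\le1,\qquad\sum p_i\varphi(\xi_i)=0,\qquad\kappa:=\sum p_i|1-\xi_i|^q<1.$$
Fix $\eta,\rho\in(0,1)$ with $(1-\eta)\kappa+2^q\eta\le\rho^q$.

We may take $u=0$. Let $x\ne0$ and $Bx\ne0$, and put $v=-\|x\|Bx/\|Bx\|$. By Lyapunov's convexity theorem, there is a partition $S_0,S_1,S_2$ of $[0,1]$ whose parts carry the fractions $\eta,(1-\eta)p_1,(1-\eta)p_2$ of the integral of each of
$$|x|^q,\quad|v|^q,\quad|x-v|^q,\quad(Bx)\varphi(x),\quad(Bx)\varphi(v).$$
For $h=v1_{S_0}+\xi_1x1_{S_1}+\xi_2x1_{S_2}$ we get
$$\|h\|\le\|x\|,\qquad\|x-h\|\le\rho\|x\|,\qquad\langle Bx,\varphi(h)\rangle=-\eta\|Bx\|\|x\|^{q-1}.$$
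Accretivity gives $\langle B(x-h),\varphi(h)\rangle\le\langle Bx,\varphi(h)\rangle$, and so $\|B(x-h)\|\ge\eta\|Bx\|$. Thus $\omega(0,R)\le\eta^{-1}\omega(0,\rho R)$. Iterating, we obtain the lemma with $D=1/\eta$ and $\beta=\log\eta/\log\rho$. □

To pass from Lemma 3.1 to (1.2), the supremum over a ball must be replaced by the value at its centre. This is where monotonicity is needed, through the following rigidity property.

**Proposition 3.1.** *Let $K\subset E$ be nonempty, closed and convex, with $0\notin K$, and let $Q$ be the metric projection onto $K$. Suppose that $I-Q$ is nonexpansive and*
$$\langle(z-Qz)-(z'-Qz'),\,JQz-JQz'\rangle\ge0\qquad(z,z'\in E).\tag{3.1}$$
*Then $K$ consists of one point.*

*Proof.* Since $I-Q$ is nonexpansive, $Q$ is Lipschitz and accretive. Being a metric projection, it satisfies
$$Q\big(Qz+t(z-Qz)\big)=Qz\qquad(t\ge0).\tag{3.2}$$
Let $y_0=Q0\ne0$. By (3.2), $Q(-y_0)=y_0$. By continuity, there is an open ball $U$ centred at $-y_0$ such that
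$$\langle z,JQz\rangle<0,\qquad\langle Qz,J(z-Qz)\rangle<0\qquad(z\in U).\tag{3.3}$$
Let $F$ be the set of $z\in E$ for which the function $z/Qz$ takes at most three values on $\{Qz\ne0\}$, up to a null set. It contains $-y_0$.

In Steps 1–3 we fix $z\in U$ at which both $Q$ and $\operatorname{dist}(\cdot,F)$ are Gâteaux differentiable. Put
$$y=Qz,\quad x=z-y,\quad\Omega=\{y\ne0\},\quad T=Q'(z),\quad V=\ker T,\quad W=\ker T^*.$$
After a dilation we may assume in these steps that $\|y\|=1$. We have $\|I-T\|\le1$, so $W=\varphi(V)$ by Lemma 2.2. By (3.2), $x\in V$.

**Step 1:** *If $q>2$, then $H_yV\subset W$. If $q<2$, then $H_{Jy}W\subset V$.*

Let $q>2$. By (3.1) and the monotonicity of $J$, the mapping $JQ$ is monotone. Hence $\langle h,H_yTh\rangle\ge0$ for all $h$. Replace $h$ by $h+tv$, where $v\in V$ and $t\in\mathbb R$ is arbitrary. This gives $\langle Th,H_yv\rangle=\langle v,H_yTh\rangle=0$, so $H_yv\in W$.

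Let $q<2$, and take $g\in W$. By (2.1) with $r=q'$,
$$w:=H_{Jy}g=|y|^{2-q}\tilde g,\qquad\tilde g=(q'-1)g+(2-q')\langle y,g\rangle Jy\in E^*.$$
For $t>0$ write $y_t=Q(z+tw)=y+tk_t$, so that $k_t\to k:=Tw$ in $E$ as $t\downarrow0$. Put
$$D_t=\frac{Jy_t-Jy}{t}=\|y_t\|^{2-q}\,\frac{\varphi(y_t)-\varphi(y)}t+\frac{\|y_t\|^{2-q}-1}t\,Jy.\tag{3.4}$$
By Lemma 2.1(ii) and (3.1),
$$(q-1)\|k_t\|^2\le\langle k_t,D_t\rangle\le\langle w,D_t\rangle.\tag{3.5}$$

Let $t\downarrow0$ along a sequence for which $k_t\to k$ almost everywhere, with a majorant in $L_q$. The last coefficient in (3.4) tends to $(2-q)\langle k,Jy\rangle$. For real $a,b$ we have
$$|b|^{2-q}|\varphi(a)-\varphi(b)|\le2|a-b|,$$
as one checks after reducing to $b=1$. Dominated convergence therefore gives
$$|y|^{2-q}D_t\to(q-1)k1_\Omega+(2-q)\langle k,Jy\rangle y\quad\text{in }L_q.$$
Pair this with $\tilde g$, and use $(q-1)(q'-1)=1$ and $(q-1)(2-q')=q-2$. The terms containing $\langle k,Jy\rangle\langle y,g\rangle$ cancel, leaving
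$$\langle w,D_t\rangle\to\langle k1_\Omega,g\rangle.\tag{3.6}$$

Since $k_t(\varphi(y_t)-\varphi(y))\ge0$ pointwise, (3.4) also gives
$$\langle k_t,D_t\rangle\ge\|y_t\|^{2-q}\,t^{q-2}\,\|k_t1_{\Omega^c}\|^q-O(1).$$
The left side is bounded above by (3.5) and (3.6), while $t^{q-2}\to\infty$. Hence $k1_{\Omega^c}=0$. The limit in (3.6) is therefore $\langle Tw,g\rangle=0$, and (3.5) yields $k=0$. Thus $w\in V$.

**Step 2:** *Either $T^*Jy=0$ or $z\in F$.*

Put $(r,e,a,V_0)=(q,y,x,V)$ if $q>2$, and $(r,e,a,V_0)=(q',Jy,Jx,W)$ if $q<2$. Let $\ell(h)=\int h\,\varphi_r(e)$. By Step 1 and (3.3), in both cases
$$r>2,\qquad H_eV_0\subset\varphi_r(V_0),\qquad a\in V_0,\qquad\ell(a)\ne0.$$
Represent $V_0$ by $v$ and $\Sigma$ as in Lemma 2.2. Both $V_0$ and $\varphi_r(V_0)$ are linear spaces, stable under multiplication by $1_S$ for $S\in\Sigma$.

Suppose first that $e1_S\ne0$ and $e1_{S^c}\ne0$ for some $S\in\Sigma$. Exchanging $S$ and $S^c$ if necessary, assume $\ell(a1_S)\ne0$. By (2.1),
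$$(2-r)\ell(a1_S)\,\varphi_r(e1_{S^c})=1_{S^c}H_e(a1_S)\in\varphi_r(V_0),$$
so $e1_{S^c}\in V_0$. Since $\ell(e1_{S^c})>0$, the same argument applied to $1_SH_e(e1_{S^c})$ gives $e1_S\in V_0$. Thus $e\in V_0$, which in both cases means $Jy\in W$.

If there is no such $S$, every $\Sigma$-measurable function is almost everywhere constant on $\Omega$. Then, on $\Omega$, the function $a$ is a nonzero multiple of $v$ and $H_ea$ is a multiple of $\varphi_r(v)$. So $H_ea=\kappa\varphi_r(a)$ on $\Omega$ for some real $\kappa$. Dividing by $\varphi_r(e)$, we find that the values $t$ of $a/e$ satisfy
$$\kappa\varphi_r(t)-(r-1)t=(2-r)\ell(a).$$
The derivative of the left side has at most two zeros, so there are at most three solutions. Hence $x/y$, and with it $z/y$, takes at most three values on $\Omega$.

**Step 3:** *$z\notin F$.*

Suppose $z\in F$. Since $\int_\Omega(z/y)|y|^q<0$ by (3.3), there are $c>0$ and a set $S\subset\Omega$ of positive measure on which $z=-cy$. The operator $I+cT=(1+c)I-c(I-T)$ is invertible. Choose $h\in E$ with
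$$(h+cTh)(\tau)=\tau\,y(\tau)\qquad(\tau\in[0,1]).$$

The function $\operatorname{dist}(\cdot,F)$ has a minimum at $z$, so its Gâteaux derivative there is zero. Hence there are $z_t\in F$ with $z_t=z+th+o(t)$ as $t\downarrow0$. As $Q$ is Lipschitz, $Qz_t=y+tTh+o(t)$. Along a suitable sequence $t\downarrow0$, for almost every $\tau\in S$,
$$\frac1t\left(\frac{z_t(\tau)}{(Qz_t)(\tau)}+c\right)=\frac{(z_t+cQz_t)(\tau)}{t\,(Qz_t)(\tau)}\longrightarrow\tau.$$
Take four distinct points of $S$ outside the countably many exceptional null sets involved. For small $t$ in the sequence, $z_t/Qz_t$ has four distinct values at these points. This contradicts $z_t\in F$.

**Step 4:** *Conclusion.*

By Steps 2 and 3 and Lemma 2.3, the Gâteaux derivative of $z\mapsto\|Qz\|$ vanishes on $U$ outside a Gauss null set. So $\|Qz\|=\|y_0\|$ on $U$. Since $y_0$ is the only point of least norm in $K$, we have $Q=y_0$ on $U$. Lemma 3.1, applied to the accretive mapping $Q-y_0$, shows that $Q=y_0$ on $E$. Thus $K=\{y_0\}$. □

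We deduce a Liouville-type statement. Its proof begins with a classical argument on the range of an accretive operator (cf. Pazy [19] and Reich [21]).

**Proposition 3.2.** *Let $X$ be $E$ or an ultrapower of $E$. Let $G\subset X\times X$ satisfy*
$$\langle y-y',J(x-x')\rangle\ge0,\qquad\langle x-x',Jy-Jy'\rangle\ge0\qquad\big((x,y),(x',y')\in G\big),\tag{3.7}$$
*and suppose that $\{x+ty:(x,y)\in G\}=X$ for every $t>0$. If the range $\{y:(x,y)\in G\}$ is bounded away from $0$, then it consists of one point.*

*Proof.* Let $K$ be the closed convex hull of the range, and let $Q$ be the metric projection onto $K$. For $z\in X$ and $t\ge1$ choose $y_t$ with $(t(z-y_t),y_t)\in G$. For $(a,b)\in G$ we have
$$\langle y_t-b,J(z-y_t-a/t)\rangle\ge0.$$
It follows that $\|z-y_t-a/t\|\le\|z-b-a/t\|$, so $\{y_t\}$ is bounded. By the uniform continuity of $J$ on bounded sets,
$$\liminf_{t\to\infty}\langle y_t-b,J(z-y_t)\rangle\ge0$$
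for all $b$ in the range, and hence for all $b\in K$. Since
$$\|z-y_t\|^2=\langle z-b,J(z-y_t)\rangle-\langle y_t-b,J(z-y_t)\rangle,$$
we get $\limsup\|z-y_t\|\le\operatorname{dist}(z,K)$. By uniform convexity, $y_t\to Qz$.

In particular $K$ is the closure of the range, so $0\notin K$. Dividing by $t$ and passing to the limit, we see that the pairs $(z-Qz,Qz)$ satisfy (3.7). The first inequality implies that $I-Q$ is nonexpansive, and the second is (3.1). If $X=E$, Proposition 3.1 completes the proof.

Let $X$ be an ultrapower, and take two points of $K$. Every element of $E$, and hence of $X$, splits into two disjoint summands of equal norm. Choose a countable set that contains the two points and is closed under rational linear combinations, the lattice operations, $Q$, and a fixed choice of such splittings. Its closure $Y$ is a separable sublattice with $Q(Y)\subset Y$. It has no atoms, because an element of $Y$ close to an atom cannot be split in this way within $Y$.

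By Lemma 2.4, $Y$ is linearly isometric to $E$. Moreover, $Q|_Y$ is the metric projection onto $K\cap Y$, and the duality mapping of $Y$ is $y\mapsto(Jy)|_Y$. By Proposition 3.1, the two points coincide. □

In what follows, $\omega$ refers to $B=J^{-1}A$.

**Lemma 3.2.** *There is an integer $N\ge2$, depending only on $q$, with the following property. If $A\in\mathcal M_q$, $r>0$ and $\omega(u,r)>2\|Au\|$, then some $u'\in E$ satisfies*
$$\|u'-u\|\le Nr,\qquad\|Au'\|\le(1-1/N)\|Au\|.$$

*Proof.* Suppose that the property fails for every integer $n\ge2$. In a counterexample $Au\ne0$, so we may normalize to $u=0$, $r=1$ and $\|Au\|=1$. We obtain mappings $B_n=J^{-1}A_n$ with $A_n\in\mathcal M_q$, and points $v_n$ with $\|v_n\|\le1$, such that
$$\|B_n0\|=1,\qquad\|B_nv_n\|>2,\qquad\|B_nx\|>1-1/n\quad\text{for }\|x\|\le n.$$

Put $t=1/\|B_nv_n\|$, and let $z$ traverse the segment from $tB_n0$ to $v_n+tB_nv_n$. Its length is at most $3$. The point $x=(I+tB_n)^{-1}z$ then moves from $0$ to $v_n$ with $\|x\|\le3$, and $B_nx=(z-x)/t$ varies continuously. Hence there is $a_n$ with $\|a_n\|\le3$ and $\|B_na_n\|=2$.

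Let $\mathcal U$ be a free ultrafilter on the integers $n\ge2$. In $E_{\mathcal U}$ consider
$$G=\big\{([x_n],[B_nx_n]):\{x_n\}\text{ and }\{B_nx_n\}\text{ are bounded}\big\}.$$
By (2.2), $G$ satisfies (3.7). If $t>0$ and $\{z_n\}$ is bounded, then $x_n=(I+tB_n)^{-1}z_n$ satisfies $\|x_n\|\le\|z_n-tB_n0\|$. So $x_n$ and $B_nx_n=(z_n-x_n)/t$ are bounded, and $G$ satisfies the surjectivity assumption of Proposition 3.2.

Every element of the range of $G$ has norm at least $1$. But the range contains $[B_n0]$ and $[B_na_n]$, of norms $1$ and $2$. This contradicts Proposition 3.2. □

**Theorem 3.1.** *Let $E=L_q[0,1]$, $1<q<\infty$, $q\ne2$. There are $C\ge1$ and $\beta>0$, depending only on $q$, such that every nonconstant $A\in\mathcal M_q$ has a zero and satisfies the Harnack inequality (1.2).*

*Proof.* Let $D,\beta,N$ be as in Lemmas 3.1 and 3.2, and put
$$\sigma=1-1/N,\qquad\varepsilon_k=N(D\sigma^k)^{1/\beta},\qquad\Gamma=\prod_{k\ge0}(1+\varepsilon_k)<\infty.$$

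**Step 1:** *If $\|Av\|>2\|Au\|$, then $A$ has a zero within distance $\Gamma\|v-u\|$ of $u$.*

Starting from $u_0=u$, we construct points $u_k$ with $\|Au_k\|\le\sigma^k\|Au\|$. Given $u_k$, put $\delta_k=\|v-u_k\|>0$ and $r_k=(D\sigma^k)^{1/\beta}\delta_k$. Then
$$\omega(u_k,r_k)\ge\sigma^k\|Av\|>2\|Au_k\|.$$
The first inequality is clear if $r_k\ge\delta_k$, and follows from Lemma 3.1 otherwise. Lemma 3.2 provides $u_{k+1}$ with
$$\|Au_{k+1}\|\le\sigma\|Au_k\|,\qquad\|u_{k+1}-u_k\|\le\varepsilon_k\delta_k.$$
Thus $\delta_{k+1}\le(1+\varepsilon_k)\delta_k$, and
$$\sum_k\|u_{k+1}-u_k\|\le\delta_0\sum_k\varepsilon_k\prod_{j<k}(1+\varepsilon_j)\le\Gamma\delta_0.$$
So $\{u_k\}$ converges. Since $Au_k\to0$ and the graph of $A$ is closed, the limit is a zero.

**Step 2:** *Conclusion.*

As $A$ is nonconstant, Proposition 3.2 applied to the graph of $J^{-1}A$ gives $\inf_x\|Ax\|=0$. Hence a pair $u,v$ as in Step 1 exists, and $A$ has a zero.

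Now let $\delta=\operatorname{dist}(u,A^{-1}(0))>0$. By Step 1, $\omega(u,\delta/(2\Gamma))\le2\|Au\|$. Lemma 3.1 with $r=\delta/(2\Gamma)$ and $R=\delta+\|v-u\|$ gives (1.2) with $C=2D(2\Gamma)^\beta$. □

**Remark 3.1.** The absence of atoms is essential. On $\ell_q$, the mapping $Ax=(e^{x_1},0,0,\dots)$ is bounded and maximal monotone, and $J^{-1}A$ is accretive, but $A$ has no zero.

We turn to the algorithm. Restarting is a standard device (see, e.g., [12]), as are normalized steps of geometrically decreasing length (see Goffin [13]). Theorem 3.1 allows us to use them with parameters independent of $A$.

With $s$ and $d_s$ as in Lemma 2.1, fix $L$, $\theta$, $\lambda\in(0,1)$ and an integer $m$ as follows; only $\theta$ and $\lambda$ lie in $(0,1)$:
$$L\ge13^\beta C,\qquad\theta=\frac1{4L^2},\qquad d_s\lambda^{s-1}\le16^{-s}\theta,\qquad(1-\lambda\theta)^m\le16^{-s}.\tag{3.8}$$
Given $u_0\in E$ and $R>0$, put $R_k=2^{-k}R$. If $Au_k=0$, put $x_{k,j}=u_k$ for $0\le j\le m$. Otherwise put $x_{k,0}=u_k$ and
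$$x_{k,j+1}=(1-\lambda\theta)x_{k,j}+\lambda\theta u_k-\frac{\lambda R_k\,J^{-1}(Ax_{k,j})}{\max\{\|Ax_{k,j}\|,\,L\|Au_k\|\}},\qquad0\le j<m.\tag{3.9}$$
In both cases let $u_{k+1}=x_{k,m}$. Each stage uses at most $m$ evaluations of $A$ and, like (1.1), involves $J^{-1}$ but neither $J$ nor a resolvent.

**Theorem 3.2.** *Let $E=L_q[0,1]$, $1<q<\infty$, $q\ne2$, and let the parameters satisfy (3.8). Suppose that $A\in\mathcal M_q$ has a zero within distance $R$ of $u_0$. Then there is $x^*\in A^{-1}(0)$ such that*
$$\|u_k-x^*\|\le6R\,2^{-k},\qquad\|x_{k,j}-x^*\|\le9R\,2^{-k}\qquad(k\ge0,\ 0\le j\le m).$$

*Proof.* Let $Z=A^{-1}(0)$. It suffices to show that $\operatorname{dist}(u_k,Z)\le R_k$ implies
$$\|x_{k,j}-u_k\|\le3R_k\quad(0\le j\le m),\qquad\operatorname{dist}(u_{k+1},Z)\le R_k/2.\tag{3.10}$$
Indeed, $\{u_k\}$ then converges to a point of $Z$, and the estimates follow by summation.

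The case $Au_k=0$ is trivial, so let $Au_k\ne0$. Then $A$ is nonconstant. By translation and dilation, assume $u_k=0$ and $R_k=1$. Write $x_j=x_{k,j}$, $B=J^{-1}A$ and $M_j=\max\{\|Ax_j\|,L\|A0\|\}$. Then
$$x_{j+1}=x_j-\lambda g_j,\qquad g_j=Bx_j/M_j+\theta x_j.$$
By induction $\|x_j\|\le1/\theta$, so $\|g_j\|\le2$. By Lemma 2.1(i) and (3.8), for every $w\in E$,
$$\|x_{j+1}-w\|^s\le\|x_j-w\|^s-s\lambda\langle g_j,J_s(x_j-w)\rangle+8^{-s}\lambda\theta.\tag{3.11}$$

**Step 1:** *The iterates stay near $Z$.*

Let $z\in Z$ satisfy $\|z\|=\delta:=\operatorname{dist}(0,Z)\le1$. Accretivity and Young's inequality give
$$s\langle g_j,J_s(x_j-z)\rangle\ge s\theta\big(\|x_j-z\|^s-\delta\|x_j-z\|^{s-1}\big)\ge\theta\big(\|x_j-z\|^s-\delta^s\big).$$
By (3.11) and induction, $\|x_j-z\|^s\le\delta^s+8^{-s}$. Hence $\|x_j-z\|\le\delta+1/8$ and $\|x_j\|\le3$. This proves the first part of (3.10), and also the second if $\delta\le1/4$.

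**Step 2:** *The case $\delta>1/4$.*

By (1.2), $\|Ax_j\|\le13^\beta C\|A0\|$. Hence $M_j=M:=L\|A0\|$ for all $j$. Let
$$w=\big(I+(M\theta)^{-1}B\big)^{-1}0,\qquad\text{so that}\qquad Bw/M+\theta w=0.$$
The resolvent is nonexpansive and fixes $z$. Therefore $\|w\|\le2$ and $\|Aw\|\le2M\theta=\|A0\|/(2L)$.

If $\operatorname{dist}(w,Z)>1/4$, then (1.2) gives $\|A0\|\le9^\beta C\|Aw\|\le\|A0\|/2$, which is impossible. Thus $\operatorname{dist}(w,Z)\le1/4$.

By accretivity, $\langle g_j,J_s(x_j-w)\rangle\ge\theta\|x_j-w\|^s$. From (3.11) we obtain
$$\|x_m-w\|^s\le(1-\lambda\theta)^m2^s+8^{-s}\le2\cdot8^{-s}\le4^{-s}.$$
Hence $\operatorname{dist}(x_m,Z)\le1/2$, and (3.10) follows. □

**Remark 3.2.** If no bound $R$ is known, one can run $2k$ stages with $R=2^k$. The result is within $6\cdot2^{-k}$ of a zero as soon as $2^k\ge\operatorname{dist}(u_0,A^{-1}(0))$.

## 4. Examples of maximal monotone mappings and lower bounds

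Both constructions in this section use the resisting oracle technique of Nemirovsky and Yudin [17].

### 4.1. Linear convergence cannot be improved

Let $\gamma=\min\{1/4,q'-1\}$, and let $\mathbf 1$ denote the constant function $1$. For a bounded $\gamma$-Lipschitz function $a:[0,\infty)\to\mathbb R$, define $\Psi_a:E\to E$ by
$$\Psi_a(y)=\begin{cases}y+a(\|y\|)\mathbf 1,&q>2,\\ y+\gamma Jy+a(\|y\|)\mathbf 1,&q<2.\end{cases}$$
For $q<2$ we use the contractive inclusions $L_{q'}\subset L_2\subset L_q$.

**Lemma 4.1.** *The mapping $\Psi_a$ is bijective, and $A_a:=J\Psi_a^{-1}$ is a continuous member of $\mathcal M_q$. Its only zero is $x_a^*=a(0)\mathbf 1$, and*
$$\tfrac12\|x-x_a^*\|\le\|A_ax\|\le2\|x-x_a^*\|\qquad(x\in E).\tag{4.1}$$
*If $b$ is another such function, $b=a$ on $[\rho,\infty)$ and $\|A_ax\|\ge\rho$, then $A_bx=A_ax$.*

*Proof.* Fix $x\in E$. For $t\ge0$, let $y_t=x-a(t)\mathbf 1$ if $q>2$. If $q<2$, let $y_t$ be the pointwise solution of $y+\gamma t^{2-q}\varphi(y)=x-a(t)$. We have $|y_t|\le|x|+\sup|a|$, so $t\mapsto\|y_t\|$ is bounded and, by dominated convergence, continuous. It has a fixed point $t$, and then $\Psi_a(y_t)=x$. Thus $\Psi_a$ is onto.

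For $y,y'\in E$ put
$$k=y-y',\qquad g=Jy-Jy',\qquad h=\Psi_a(y)-\Psi_a(y'),\qquad\nu=\big|\|y\|-\|y'\|\big|.$$
Note that $\nu\le\|k\|$ and $\nu\le\|g\|_{q'}$. Define
$$h_0=\begin{cases}k,&q>2,\\ k+\gamma\|y\|^{2-q}(\varphi(y)-\varphi(y')),&q<2.\end{cases}$$
Then $k=\mu h_0$ for a measurable function $\mu$ with $0\le\mu\le1$, and
$$\|h-h_0\|\le2\gamma\nu\le\tfrac12\|k\|.$$
For $q<2$ this uses $\big|\|y\|^{2-q}-\|y'\|^{2-q}\big|\,\|y'\|^{q-1}\le\nu$. It follows that $\|h\|\ge\|k\|/2$. So $\Psi_a$ is injective and its inverse is $2$-Lipschitz.

Write $\|f\|_\mu^q=\int\mu|f|^q$. Since $\mu^q\le\mu\le1$, we have $\|h-h_0\|_\mu\le\frac12\|k\|\le\frac12\|h_0\|_\mu$. Hence $\|h-h_0\|_\mu\le\|h\|_\mu$, and Hölder's inequality gives
$$\int k\,\varphi(h)=\int\mu h_0\,\varphi(h)\ge\|h\|_\mu^q-\|h-h_0\|_\mu\|h\|_\mu^{q-1}\ge0.$$
Thus $J^{-1}A_a=\Psi_a^{-1}$ is accretive.

If $q>2$, Lemma 2.1(ii) in $L_{q'}$ gives
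$$\langle h,g\rangle\ge(q'-1)\|g\|_{q'}^2-\gamma\nu\|g\|_{q'}\ge0.$$
If $q<2$, the inequality $\langle k,g\rangle\ge\nu^2$ gives
$$\langle h,g\rangle\ge\nu^2+\gamma\|g\|_2^2-\gamma\nu\|g\|_2\ge0.$$
So $A_a$ is monotone. Being continuous and everywhere defined, it is maximal monotone (see [1]).

For $y'=0$ we have $\frac12\|y\|\le\|h\|\le(1+2\gamma)\|y\|$, which proves (4.1). The last assertion holds because $\Psi_a(y)$ depends on $a$ only through $a(\|y\|)$. □

**Theorem 4.1.** *Let $E=L_q[0,1]$, $1<q<\infty$, $q\ne2$. For every deterministic method there is a bounded continuous $A\in\mathcal M_q$ with a unique zero $x^*$, $\|x^*\|\le1$, such that*
$$\|Aw_n\|\ge(\gamma/4)^n,\qquad\|w_n-x^*\|\ge\tfrac12(\gamma/4)^n\qquad\text{for all }n\ge1.$$

*Proof.* Let $\rho_n=(\gamma/4)^n$. We construct bounded $\gamma$-Lipschitz functions $a_n$ with two properties:

(i) $a_n$ equals a constant $c_n$ on $[0,\rho_n]$;

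(ii) the points produced by the method on $A_{a_n}$ satisfy $\|A_{a_n}w_j\|\ge\rho_j$ for $1\le j\le n$.

Start with $a_0=0$. Given $a_{n-1}$, let $w_1,\dots,w_n$ be the first $n$ points produced on $A_{a_{n-1}}$. One of the two numbers $c_n=c_{n-1}\pm2\rho_n$ satisfies $\|w_n-c_n\mathbf 1\|\ge2\rho_n$. Let $a_n=c_n$ on $[0,\rho_{n-1}/2]$ and $a_n=a_{n-1}$ on $[\rho_{n-1},\infty)$, and interpolate affinely in between. The slope there is $\pm\gamma$, and (i) holds.

By the last assertion of Lemma 4.1, the values at $w_1,\dots,w_{n-1}$ are unchanged, and hence so is $w_n$. By (4.1), $\|A_{a_n}w_n\|\ge\rho_n$. This proves (ii).

The functions $a_n$ converge uniformly to a $\gamma$-Lipschitz function $a$ that agrees with $a_n$ on $[\rho_n,\infty)$ for every $n$. In particular $a(1)=0$, so $|a(0)|\le\gamma$. By Lemma 4.1, on $A=A_a$ the method produces the same points $w_n$, and $\|Aw_n\|\ge\rho_n$. Now apply (4.1). □

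### 4.2. Neither hypothesis can be omitted

Part (a) of the next proposition is a form of a classical obstruction (cf. [17, 23]). One construction gives both parts.

**Proposition 4.1.** *Let $E=L_q[0,1]$, $1<q<\infty$, where $q=2$ is allowed. Fix a deterministic method and $n\ge1$. In each of the following classes there is $A:E\to E^*$ which has a zero of norm at most $1$ and for which $\operatorname{dist}(w_n,A^{-1}(0))\ge1/2$:*

*(a) $A$ is Lipschitz and maximal monotone;*

*(b) $J^{-1}A$ is Lipschitz and accretive.*

*Proof.* Let $e,f\in E$ be disjointly supported unit vectors, and let
$$\Pi x=\langle x,Je\rangle e+\langle x,Jf\rangle f.$$
This is a projection of norm one. Put $\eta=2^{-n-2}$ and $I_0=[-1/2,1/2]$.

For $1\le j\le n$, compare $\langle w_j,Je\rangle$ with the midpoint of $I_{j-1}$. If it is at least the midpoint, let $\sigma_j=1$ and let $I_j$ be the left half of $I_{j-1}$. Otherwise let $\sigma_j=-1$ and let $I_j$ be the right half. Give the method the value $\sigma_jJe$ in case (a), and the value $J\big(2\eta^{-1}(w_j-\Pi w_j)+\sigma_je\big)$ in case (b).

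Let $c$ be the midpoint of $I_n$, so that $\sigma_j(\langle w_j,Je\rangle-c)\ge2\eta$ for $j\le n$. Choose $b=\pm1/2$ with $|\langle w_n,Jf\rangle-b|\ge1/2$. Then choose $\delta\in(0,1)$ with $\delta|\langle w_j,Jf\rangle-b|\le\eta$ for all $j\le n$. Put
$$z=ce+bf,\qquad g_\pm=Je\pm\delta Jf,\qquad\chi(t)=\max\{-1,\min\{1,t/\eta\}\},$$
and define $A$ by
$$\text{(a)}\quad Ax=\tfrac12\sum_\pm\chi(\langle x-z,g_\pm\rangle)\,g_\pm,$$
$$\text{(b)}\quad J^{-1}Ax=\tfrac2\eta(x-\Pi x)+\tfrac12\sum_\pm\chi(\langle x-z,g_\pm\rangle)\,(e\pm\delta^{q-1}f).$$
These mappings take the values given to the method. In both cases $z$ is a zero, $\|z\|\le1$, and every zero $x$ satisfies $\Pi x=z$. Hence $\operatorname{dist}(w_n,A^{-1}(0))\ge1/2$.

Both right sides are Lipschitz. The mapping in (a) is monotone because $\chi$ is nondecreasing, and hence it is maximal monotone.

For (b), put $v_\pm=f\mp\delta e$ and $P_\pm h=\|v_\pm\|^{-q}\langle h,\varphi(v_\pm)\rangle v_\pm$, so that $\|P_\pm\|=1$. Comparing the coefficients of $e$ and $f$ gives
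$$\langle h,g_\pm\rangle(e\pm\delta^{q-1}f)=(1+\delta^q)(\Pi-P_\pm)h.$$
Therefore, for $h=x-x'$, there are $\alpha_\pm\in[0,1/\eta]$ such that
$$J^{-1}Ax-J^{-1}Ax'=\Big(\frac2\eta-\alpha_+-\alpha_-\Big)(I-\Pi)h+\sum_\pm\alpha_\pm(I-P_\pm)h.$$
Each term pairs nonnegatively with $Jh$, which proves accretivity. □

**Corollary 4.1.** *Let $1<q<\infty$, $q\ne2$, and let $m$ be as in (3.8). For all $n\ge1$,*
$$\tfrac12(\gamma/4)^n\le\mathcal E_n(q)\le18\cdot2^{-n/m},\qquad\mathcal E_n(2)\ge\tfrac12.$$
*In particular, for $q\neq2$ the least $n$ with $\mathcal E_n(q)\le\varepsilon$ is of order $\log(1/\varepsilon)$ as $\varepsilon\to0$, with constants depending only on $q$.*

*Proof.* For the upper bound, apply Theorem 3.2 with $u_0=0$ and $R=1$, and put $w_{km+j+1}=x_{k,j}$ for $0\le j<m$. The lower bounds are Theorem 4.1 and Proposition 4.1(a), since monotonicity and accretivity coincide for $q=2$. □
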